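\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\dg}{\dagger}
\newcommand{\es}{\varepsilon^\star}
\newcommand{\eh}{\widehat{\varepsilon}}
\newcommand{\eb}{\overline{\varepsilon}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Short Proof of the Entanglement Phase Transition\\ in Quantum Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum local differential privacy limits what a measurement of a channel's output can reveal about its input. Wang, Sadeghi and Shi found a phase transition for product channels under local measurements: a lower bound on the input's entanglement entropy has no effect on the leakage up to a threshold, and strictly reduces it afterwards. Their argument uses Riemannian optimization and a chain of matrix inequalities. We give a short, self-contained proof. An outcome probability is a nonnegative combination of squared norms of corner blocks of the state's coefficient matrix, and each block is bounded above and below by a sum of Schmidt weights. This one estimate gives the exact maximal privacy energy and a sharper lower bound on the minimal one. It also gives the exact threshold for every product channel, including those with two non-private factors, where the earlier bound is always infinite. An example shows that the leakage can have a second plateau above the threshold, and our strictly decreasing upper bound allows for this.
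\end{abstract}

\section{Introduction}

Differential privacy~\cite{dwork} asks that no event observed at the output of a mechanism be much more likely under one input than under another. In its quantum version~\cite{zhou}, the inputs are states, the mechanism is a channel, and the events come from a measurement chosen by the adversary. The local model~\cite{hirche,guan} compares every pair of admissible inputs.

\begin{definition}[Quantum Local Differential Privacy]\label{def:qldp}
Fix a set $D$ of states and a class of measurements. A channel $\cE$ is \emph{$\varepsilon$-QLDP} on $D$ against this class if
\[
\Pr[\cM(\cE(\rho))\in T]\le e^{\varepsilon}\Pr[\cM(\cE(\rho'))\in T]
\]
whenever $\rho,\rho'\in D$, the measurement $\cM$ is in the class, and $T$ is a set of its outcomes.
\end{definition}

\subsection{Motivation: The Phase Transition without Manifold Optimization}

Consider a product channel on two $N$-dimensional systems whose outputs are measured separately. Let $\es(s)$ be its least privacy budget on the pure states of entanglement entropy at least $s$. The main theorem of Wang, Sadeghi and Shi~\cite[Theorem~1]{wss} describes this function.

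\begin{theorem}[Informal]\label{thm:main}
Every product channel $\cE=\cE_A\otimes\cE_B$ has a threshold $s_0$, determined by spectral data of $\cE$, with the following properties.
\begin{itemize}
\item[(i)] \emph{(Low entanglement).} For $s\le s_0$, we have $\es(s)=\es(0)$.
\item[(ii)] \emph{(High entanglement).} For $s>s_0$, an explicit, strictly decreasing function $\eb$ satisfies
\[
\es(s)\le\eb(s)<\es(0).
\]
Some channels with $\es(0)=\infty$ thereby acquire a finite privacy budget.
\end{itemize}
\end{theorem}

The difficulty is to bound the expectation of a positive product operator, called the \emph{privacy energy}, over a non-convex set of states. The proof in~\cite{wss} starts from the Karush--Kuhn--Tucker (KKT) conditions on a product of unitary groups. It then uses Ky Fan's principle, von Neumann's trace inequality, Cauchy interlacing, a majorization lemma, a second KKT analysis, and derivatives of a partition function. The minimum needs a separate relaxation.

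We instead write each local operator as a nonnegative combination of nested projectors. For a product of two projectors, the upper bound comes from dropping one of them, and the lower bound from counting dimensions. The only other tools are Ky Fan's principle and the Gibbs principle, and we prove both in a few lines.

The result is Theorem~\ref{thm:formal}, a precise form of Theorem~\ref{thm:main} with no assumption on the two channels. Along the way we recover the budget formula and the Gibbs formulas of~\cite[Theorems~2, 4 and~5]{wss}. The proof also covers two situations that the particular bound of~\cite[Section~3.4]{wss} does not. That bound is infinite when both local channels are non-private, even if $\es(s)$ is finite. It can also be constant on an interval above the threshold. Section~\ref{sec:ex} gives an example of each.

\subsection{Related Work}

Guan~\cite{guan} expressed the unconstrained QLDP budget through extreme eigenvalues, and~\cite{wss} extended his reduction to the present model. Our Theorem~\ref{thm:budget} follows the same reasoning. The model, the phase transition and the formula for the maximal energy are all due to~\cite{wss}. Later work treats related questions, such as when private channels break entanglement~\cite{bhalerao} and how privacy composes under restricted measurements~\cite{guanqin}. We know of no other proof of Theorem~\ref{thm:main}.

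The closest work in method is that of Piccione, Militello, Napoli and Bellomo~\cite{piccione}, who found the extreme values of an additive Hamiltonian $H_A+H_B$ at fixed entanglement entropy. They first fix the Schmidt weights, and then optimize the weights using relative entropy. This produces Gibbs distributions~\cite{jaynes} above the logarithm of a degeneracy. We follow the same two stages for a product operator.

The matrix ingredients are classical. Decomposition into nested level sets is the usual route to rearrangement inequalities~\cite[Chapter~3]{lieb}. Our block estimate~\eqref{eq:block} can also be deduced from Thompson's interlacing theorem~\cite{thompson}, and its analogue for ranks appears in~\cite[Proposition~VI.1]{vourdas}. The upper half of Theorem~\ref{thm:energy} also follows from Horn's inequalities for singular values of products~\cite{horn}. We use none of these results. Our contribution is to see that the block estimate handles both energies at once and loses nothing at the threshold.

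\subsection{Paper Organization}

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:main} states the energy bounds and derives Theorem~\ref{thm:main} from them. Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:con} concludes. The appendices hold the two lemmas and the remaining proofs.

\section{Problem Definition}\label{sec:problem}

\subsection{Product Channels and Entangled Inputs}

Let $\dim\cH_A=\dim\cH_B=N\ge2$, and let $\cE=\cE_A\otimes\cE_B$, where each factor is completely positive and trace preserving. Given local orthonormal bases, write a unit vector as
\[
\ket\psi=\sum_{i,j=1}^N C_{ij}\ket{i,j}.
\]
Its \emph{Schmidt weights} $\lambda_1\ge\dots\ge\lambda_N\ge0$ are the common eigenvalues of $CC^\dg$ and $C^\dg C$. Its entanglement entropy is $\bfH(\lambda)=-\sum_j\lambda_j\log\lambda_j$, with natural logarithms. The admissible inputs form the nonempty compact set
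\[
\bH_s:=\{\ket\psi:\|\psi\|=1,\ \bfH(\lambda)\ge s\}.
\]
Here and throughout, $0\le s\le\log N$.

\subsection{Local Measurement Adversaries}

The adversary chooses finite POVMs $\{\cM_a\}$ on $\cH_A$ and $\{\cM_b\}$ on $\cH_B$. On input $\psi$, the outcome $(a,b)$ has probability $\bra\psi\cE_A^\dg(\cM_a)\otimes\cE_B^\dg(\cM_b)\ket\psi$.

\begin{definition}[Entanglement-constrained privacy budget]
The budget $\es(s)$ is the least $\varepsilon\ge0$ for which $\cE$ is $\varepsilon$-QLDP on $\bH_s$ against these measurements. It is $\infty$ if there is no such $\varepsilon$.
\end{definition}

We use the conventions $x/0=\infty$ for $x>0$, $\log\infty=\infty$ and $e^{-\infty}=0$.

\section{Main Results}\label{sec:main}

We first express the budget through privacy energies. We then bound the energy by linear functions of the Schmidt weights, optimize over the weights, and take the worst measurement.

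\subsection{Entanglement-Constrained Privacy}

Let $V_A$ and $V_B$ be the spans of the ranges of the Kraus operators of $\cE_A$ and $\cE_B$. Let $\Phi$ be the compact set of pairs $\phi=(\phi_a,\phi_b)$ of unit vectors $\phi_a\in V_A$, $\phi_b\in V_B$. Put
\[
\cK_{\phi,a}:=\cE_A^\dg(\ket{\phi_a}\bra{\phi_a}),\qquad
\cK_{\phi,b}:=\cE_B^\dg(\ket{\phi_b}\bra{\phi_b}),\qquad
\cK_\phi:=\cK_{\phi,a}\otimes\cK_{\phi,b}.
\]
These operators are positive semidefinite. They are nonzero, since a unit vector in $V_A$ or $V_B$ cannot be orthogonal to all the corresponding ranges. The extremal privacy energies are
\[
J_{\max}(\cK_\phi,s):=\max_{\psi\in\bH_s}\bra\psi\cK_\phi\ket\psi,\qquad
J_{\min}(\cK_\phi,s):=\min_{\psi\in\bH_s}\bra\psi\cK_\phi\ket\psi .
\]

\begin{theorem}[Optimal Privacy Budget]\label{thm:budget}
We have $J_{\max}(\cK_\phi,s)>0$ for all $\phi\in\Phi$, and
\[
\es(s)=\log\max_{\phi\in\Phi}\frac{J_{\max}(\cK_\phi,s)}{J_{\min}(\cK_\phi,s)}.
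\]
\end{theorem}

See Appendix~\ref{app:budget} for the proof.

\subsection{The Privacy Energy at Fixed Schmidt Weights}

Fix $\phi\in\Phi$ and choose the local bases so that
\[
\cK_{\phi,a}=\diag(\alpha_1,\dots,\alpha_N),\qquad \cK_{\phi,b}=\diag(\beta_1,\dots,\beta_N),
\]
with both lists nonincreasing. Set $\alpha_{N+1}=\beta_{N+1}=0$. The gaps $g_k:=\alpha_k-\alpha_{k+1}$ and $h_l:=\beta_l-\beta_{l+1}$, for $1\le k,l\le N$, are nonnegative and satisfy
\begin{equation}\label{eq:layers}
\alpha_i\beta_j=\sum_{k\ge i,\ l\ge j}g_kh_l .
\end{equation}
Define two nonincreasing lists of energy levels by
\begin{equation}\label{eq:levels}
\mu_m:=\sum_{\min(k,l)\ge m}g_kh_l=\alpha_m\beta_m,\qquad
\nu_m:=\sum_{k+l-N\ge m}g_kh_l,\qquad 1\le m\le N.
\end{equation}
The largest eigenvalue of $\cK_\phi$ is $\mu_1$, and the smallest is $\nu_N=\alpha_N\beta_N$.

\begin{theorem}[Two-sided Energy Bound]\label{thm:energy}
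Every unit vector $\psi$ with Schmidt weights $\lambda$ satisfies
\[
\sum_{m=1}^N\nu_m\lambda_{N+1-m}\ \le\ \bra\psi\cK_\phi\ket\psi\ \le\ \sum_{m=1}^N\mu_m\lambda_m .
\]
\end{theorem}

The proof, in Appendix~\ref{app:energy}, takes the place of all optimization over unitaries.

\subsection{Bounding the Privacy Energy}

For $c\in\mathbb R^N$, let $d(c)$ be the number of entries equal to $\max_jc_j$, and set
\[
G(c,s):=\max\{c\cdot p:\ p\text{ is a probability vector with }\bfH(p)\ge s\}.
\]
By the Gibbs principle (Lemma~\ref{lem:gibbs}), $G(c,s)=\max_jc_j$ for $s\le\log d(c)$. Past this point $G(c,\cdot)$ decreases strictly, and
\begin{equation}\label{eq:gibbs}
G(c,s)=c\cdot p^\gamma,\qquad p^\gamma_j:=\frac{e^{\gamma c_j}}{Z(\gamma)},\qquad Z(\gamma):=\sum_je^{\gamma c_j},
\end{equation}
where $\gamma\ge0$ is the unique solution of $\bfH(p^\gamma)=s$. Define
\[
d_+:=d(\mu),\qquad d_-:=d(-\nu),\qquad \underline J(\cK_\phi,s):=-G(-\nu,s),\qquad \widetilde\mu_m:=\alpha_m\beta_N.
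\]

\begin{theorem}[Phase Transition of the Privacy Energies]\label{thm:J}
For every $\phi\in\Phi$:
\begin{itemize}
\item[(i)] \emph{(Maximal energy).} $J_{\max}(\cK_\phi,s)=G(\mu,s)$.
\item[(ii)] \emph{(Minimal energy).} $J_{\min}(\cK_\phi,s)\ge\underline J(\cK_\phi,s)\ge-G(-\widetilde\mu,s)\ge0$.
\item[(iii)] \emph{(Tightness at low entanglement).} If $s\le\log d_-$, then $J_{\min}(\cK_\phi,s)=\underline J(\cK_\phi,s)=\nu_N$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:J}. The quantity $-G(-\widetilde\mu,s)$ is the relaxed minimum $\widetilde J_{\min}$ of~\cite{wss}. Thus (i), (ii) and Lemma~\ref{lem:gibbs} contain Theorems~4 and~5 of that paper.

Both integers can be read from the local spectra. The number $d_+$ is the smaller of the multiplicities of $\alpha_1$ and $\beta_1$. By~\eqref{eq:levels}, $d_-$ is the least of $N$ and the positive values of $2N-k-l$ with $g_kh_l>0$. So if $\nu_N>0$, then $d_-$ is the smaller of the multiplicities of $\alpha_N$ and $\beta_N$. If $\nu_N=0$, then
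\[
d_-=\min\{N,\ \dim\ker\cK_{\phi,a}+\dim\ker\cK_{\phi,b}\}.
\]

\subsection{The Phase Transition of Quantum Differential Privacy}

For each $\phi\in\Phi$, put
\[
R_\phi(s):=\frac{G(\mu,s)}{\underline J(\cK_\phi,s)},\qquad
\kappa_\phi:=\frac{\mu_1}{\nu_N},\qquad
d_\phi:=\begin{cases}\min(d_+,d_-),&\nu_N>0,\\ d_-,&\nu_N=0.\end{cases}
\]
Ordered eigenvalues are continuous in $\phi$, and $|G(c,s)-G(c',s)|\le\|c-c'\|_\infty$. Since its numerator is positive, $\phi\mapsto R_\phi(s)$ is a continuous map from $\Phi$ to $[1,\infty]$. This includes $\kappa_\phi=R_\phi(0)$. Also, $d_\phi$ takes finitely many values. Hence the following maxima are attained:
\[
\kappa:=\max_{\phi\in\Phi}\kappa_\phi,\qquad
s_0:=\max_{\phi:\ \kappa_\phi=\kappa}\log d_\phi,\qquad
\eh(s):=\log\max_{\phi\in\Phi}R_\phi(s).
\]
The bound of~\cite{wss} is the same maximum with $\widetilde J_{\min}$ in place of $\underline J$, so $\eh$ never exceeds it.

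\begin{theorem}[Precise Form of Theorem~\ref{thm:main}]\label{thm:formal}
Let $\cE$ be any product channel.
\begin{itemize}
\item[(i)] \emph{(Low entanglement).} If $s\le s_0$, then $\es(s)=\eh(s)=\es(0)=\log\kappa$.
\item[(ii)] \emph{(High entanglement).} Fix any $\eta>0$, and define $\eb$ on $(s_0,\log N]$ by
\begin{equation}\label{eq:bar}
e^{-\eb(s)}=\frac1\kappa+\Bigl(\frac{s}{\log N}\Bigr)^{\eta}\Bigl(e^{-\eh(s)}-\frac1\kappa\Bigr).
\end{equation}
Then $\eb$ is finite and strictly decreasing, and $\es(s)\le\eh(s)\le\eb(s)<\es(0)$.
\item[(iii)] \emph{(Plateaus are exact).} If $s<t$ and $\eh(s)=\eh(t)$, then $\es=\eh$ on $[s,t]$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:J} and Lemma~\ref{lem:gibbs} give two facts about each $\phi$.
\begin{itemize}
\item[(a)] On $[0,\log d_\phi]$, both $R_\phi$ and $J_{\max}/J_{\min}$ equal $\kappa_\phi$. Indeed, both denominators equal $\nu_N$, and if $\nu_N>0$ both numerators equal $\mu_1$.
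\item[(b)] On $[\log d_\phi,\log N]$, the function $R_\phi$ decreases strictly. Its numerator is positive and nonincreasing, and its denominator is nondecreasing. If $\nu_N>0$, at least one of them is strictly monotone there. If $\nu_N=0$, the denominator increases strictly from $0$.
\end{itemize}
Hence $\eh$ is nonincreasing, and Theorems~\ref{thm:budget} and~\ref{thm:J} give $\es(s)\le\eh(s)\le\log\kappa=\es(0)$.

(i) Take $\phi$ with $\kappa_\phi=\kappa$ and $\log d_\phi=s_0$. By (a), $\es(s)\ge\log\kappa$ for $s\le s_0$.

(ii) Let $s>s_0$. For every $\phi$, either $\kappa_\phi<\kappa$ or $s>\log d_\phi$, so $R_\phi(s)<\kappa$ by (a) and (b). The maximum over $\phi$ is attained, so $\eh(s)<\log\kappa$. The last factor in~\eqref{eq:bar} is therefore positive and nondecreasing. The factor before it lies in $(0,1]$ and increases strictly. Thus $e^{-\eb(s)}$ increases strictly and lies in $(1/\kappa,e^{-\eh(s)}]$.

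(iii) Let $\phi$ maximize $R_\phi(t)$. Then $R_\phi(s)\le e^{\eh(s)}=R_\phi(t)$, which by (a) and (b) forces $t\le\log d_\phi$. Now (a) gives $\es(t)=\eh(t)$. Since $\es$ is nonincreasing and at most $\eh$, the two agree on $[s,t]$.
\end{proof}

As $\eta\to0$, the bound $\eb$ tends to $\eh$. By (iii), one may take $\eb=\eh$ outright unless the true leakage has a plateau above $s_0$. The second regime is empty when $s_0=\log N$, as happens for the identity channel.

\section{Examples}\label{sec:ex}

Both examples are solved exactly. The computations are in Appendix~\ref{app:ex}.

\subsection{Privatization of Two Non-Private Mechanisms}

Let $N=3$, and let both $\cE_A$ and $\cE_B$ be the Werner--Holevo channel~\cite{werner},
\[
\rho\mapsto\tfrac12\bigl(\Tr(\rho)I-\rho^{T}\bigr).
\]
Its Kraus operators are $(\ket i\bra j-\ket j\bra i)/\sqrt2$ for $i<j$.

\begin{proposition}\label{prop:wh}
For this channel, $\es(s)=\infty$ when $s\le s_0=\log2$. When $s>\log2$,
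\[
\es(s)=\eh(s)=\log\frac{1-q}{q},
\]
where $q\in(0,\frac13]$ solves $\bfH(\frac{1-q}2,\frac{1-q}2,q)=s$.
\end{proposition}

This proves the last assertion of Theorem~\ref{thm:main}. Here $\beta_N=0$, so $\widetilde J_{\min}$ vanishes and the bound of~\cite{wss} is infinite for every $s$.

\subsection{A Second Plateau of the Leakage}

Let $N=4$, $\cE_B(\rho)=\Tr(\rho)I/4$ and $\cE_A(\rho)=\frac1{21}\sum_{x=1}^4\Tr(F_x\rho)\ket x\bra x$, where
\begin{align*}
F_1&=\diag(10,1,1,1),& F_2&=\diag(1,10,10,10),\\
F_3&=\diag(9,9,1,1),& F_4&=\diag(1,1,9,9).
\end{align*}
These matrices sum to $21I$, so $\cE_A$ is a channel. Put $s_1:=\bfH(\frac89,\frac1{27},\frac1{27},\frac1{27})\approx0.471<\log2$.

\begin{proposition}\label{prop:plateau}
For this channel, $s_0=0$ and $\es(0)=\log10$, while $\es(s)=\log9$ throughout $[s_1,\log2]$. Both $\eh$ and the bound of~\cite{wss} equal $\es$ for all $s$.
\end{proposition}

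At $s_1$ the adversary switches to a measurement whose own threshold has not yet been reached. Some adjustment such as~\eqref{eq:bar} is therefore needed for Theorem~\ref{thm:main}(ii) to hold for every channel.

\section{Conclusion}\label{sec:con}

The entanglement phase transition follows from a bound on the corner blocks of a matrix, the Gibbs principle and compactness. The same argument gives the threshold exactly. The leakage keeps its unconstrained value for as long as some worst-case measurement can still attain its extreme likelihood ratio on $\bH_s$. We have not determined $J_{\min}$ above $\log d_-$ in general. A formula for it would give the whole leakage curve.

\appendix

\section{Notation Table}

\begin{center}
\begin{tabular}{ll}
\hline
\textbf{Symbol}&\textbf{Description}\\
\hline
$C$, $\lambda$&Coefficient matrix and Schmidt weights of a state\\
$\alpha,\beta$; $g,h$&Spectra of $\cK_{\phi,a}$ and $\cK_{\phi,b}$; their successive gaps\\
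$\mu,\nu$&Upper and lower energy levels, defined in~\eqref{eq:levels}\\
$d_+,d_-$&Multiplicities of $\mu_1$ in $\mu$ and of $\nu_N$ in $\nu$\\
$G(c,s)$&Largest mean of $c$ at entropy at least $s$\\
$\es,\eh,\eb$&Exact budget, Gibbs bound, strictly decreasing bound\\
\hline
\end{tabular}
\end{center}

\section{Technical Lemmas}

Both lemmas are classical. We prove them to keep the argument self-contained.

\begin{lemma}[Ky Fan's principle, \cite{fan}]\label{lem:fan}
If $X$ is Hermitian with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and $\Pi$ is an orthogonal projector of rank $r\ge1$, then
\[
\sum_{m=1}^r\lambda_{N+1-m}\le\Tr(\Pi X)\le\sum_{m=1}^r\lambda_m .
\]
\end{lemma}

\begin{proof}
The diagonal entries $t_m$ of $\Pi$ in an eigenbasis of $X$ lie in $[0,1]$ and sum to $r$. So $\Tr(\Pi X)-r\lambda_r=\sum_m(\lambda_m-\lambda_r)t_m\le\sum_{m\le r}(\lambda_m-\lambda_r)$. This is the upper bound. Apply it to $-X$ for the lower bound.
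\end{proof}

\begin{lemma}[Gibbs principle, \cite{jaynes}]\label{lem:gibbs}
Let $c\in\mathbb R^N$ and $d=d(c)$. For $s\le\log d$, we have $G(c,s)=\max_jc_j$. For $s>\log d$, exactly one $\gamma\ge0$ satisfies $\bfH(p^\gamma)=s$, and~\eqref{eq:gibbs} holds. The function $G(c,\cdot)$ decreases strictly on $[\log d,\log N]$.
\end{lemma}

\begin{proof}
For $s\le\log d$, use the uniform distribution on the largest entries of $c$. Now let $s>\log d$. The entropy of $p^\gamma$ is continuous in $\gamma$, equals $\log N$ at $0$, and tends to $\log d$ as $\gamma\to\infty$. It therefore equals $s$ for some $\gamma\ge0$. For any other probability vector $q$ with $\bfH(q)\ge s$, strict convexity of $x\log x$ gives
\[
0<\sum_jq_j\log\frac{q_j}{p_j^\gamma}=s-\bfH(q)+\gamma\,c\cdot(p^\gamma-q)\le\gamma\,c\cdot(p^\gamma-q).
\]
So $p^\gamma$ is the unique maximizer. This determines $\gamma$, because $d<N$ means that $c$ is not constant. Since $p^\gamma$ has full support, $G(c,s)<\max_jc_j$. Since $p^\gamma$ is infeasible at every level $t>s$, we also get $G(c,t)<G(c,s)$.
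\end{proof}

\section{Proof of Theorem~\ref{thm:budget}}\label{app:budget}

If $E_k$ are the Kraus operators of $\cE_A$, then $\cE_A^\dg(\ket v\bra v)=\sum_kE_k^\dg\ket v\bra vE_k$ is unchanged when $v$ is projected onto $V_A$. The same holds for $B$. Diagonalizing the POVM elements therefore writes the probability of any event as a nonnegative combination of the functions $\psi\mapsto\bra\psi\cK_\phi\ket\psi$ with $\phi\in\Phi$. Conversely, each such function is the probability that the two local tests $\ket{\phi_a}\bra{\phi_a}$ and $\ket{\phi_b}\bra{\phi_b}$ both succeed. Hence $\cE$ is $\varepsilon$-QLDP exactly when $J_{\max}(\cK_\phi,s)\le e^\varepsilon J_{\min}(\cK_\phi,s)$ for all $\phi\in\Phi$.

In the local eigenbases, the state $N^{-1/2}\sum_j\ket{j,j}\in\bH_s$ has energy at least $\alpha_1\beta_1/N>0$. Both extremal energies are $1$-Lipschitz in $\cK_\phi$. Their ratio is thus a continuous map from $\Phi$ to $[1,\infty]$ and attains its maximum. \qed

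\section{Proof of Theorem~\ref{thm:energy}}\label{app:energy}

Let $P_k$ project onto the first $k$ coordinates. Let $w_{kl}:=\|P_kCP_l\|_F^2$ be the squared Frobenius norm of the upper-left $k\times l$ block of $C$. By~\eqref{eq:layers},
\[
\bra\psi\cK_\phi\ket\psi=\sum_{i,j}\alpha_i\beta_j|C_{ij}|^2=\sum_{k,l}g_kh_l\,w_{kl}.
\]
We claim that
\begin{equation}\label{eq:block}
\sum_{m=1}^{k+l-N}\lambda_{N+1-m}\ \le\ w_{kl}\ \le\ \sum_{m=1}^{\min(k,l)}\lambda_m ,
\end{equation}
where an empty sum is zero. Multiplying~\eqref{eq:block} by $g_kh_l$ and summing over $k,l$ gives the theorem, by~\eqref{eq:levels}.

\medskip\noindent\textbf{Upper bound.} The block lies within the first $k$ rows and within the first $l$ columns. So $w_{kl}\le\Tr(P_kCC^\dg)$ and $w_{kl}\le\Tr(P_lC^\dg C)$, and Lemma~\ref{lem:fan} applies to each.

\medskip\noindent\textbf{Lower bound.} Suppose $r:=k+l-N\ge1$. The conditions $P_lx=x$ and $P_kCx=Cx$ impose $(N-l)+(N-k)=N-r$ linear equations on $x\in\mathbb C^N$. Let $\Pi$ be the orthogonal projector onto an $r$-dimensional space of solutions. Then
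\[
w_{kl}\ge\|P_kCP_l\Pi\|_F^2=\|C\Pi\|_F^2=\Tr(\Pi C^\dg C),
\]
and Lemma~\ref{lem:fan} applies again. \qed

\section{Proof of Theorem~\ref{thm:J}}\label{app:J}

Reversing $\lambda$ does not change its entropy, so Theorem~\ref{thm:energy} gives $J_{\max}\le G(\mu,s)$ and $J_{\min}\ge\underline J$. For any probability vector $p$, the state $\sum_j\sqrt{p_j}\ket{j,j}$ has entropy $\bfH(p)$ and energy $\mu\cdot p$. This proves (i).

Comparing the ranges of summation in~\eqref{eq:layers} and~\eqref{eq:levels} shows that
\begin{equation}\label{eq:anti}
\alpha_i\beta_j\le\nu_m\qquad\text{whenever }i+j=N+m .
\end{equation}
The case $(i,j)=(m,N)$ gives $0\le\widetilde\mu_m\le\nu_m$, which completes (ii).

For (iii), take $m=N+1-d_-$, so that $\nu_m=\nu_N$. The state
\[
\frac1{\sqrt{d_-}}\sum_{i=m}^N\ket{i,\,N+m-i}
\]
has entropy $\log d_-$, and its energy is at most $\nu_N$ by~\eqref{eq:anti}. For $s\le\log d_-$ we thus have $J_{\min}\le\nu_N=\underline J\le J_{\min}$. \qed

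\section{Proofs of Propositions~\ref{prop:wh} and~\ref{prop:plateau}}\label{app:ex}

\begin{proof}[Proof of Proposition~\ref{prop:wh}]
The channel is its own adjoint, so $\alpha=\beta=(\frac12,\frac12,0)$ for every $\phi$. Hence $\mu=\frac14(1,1,0)$ and $\nu=\frac14(1,0,0)$, which give $\kappa=\infty$ and $s_0=\log2$. For $s>\log2$, formula~\eqref{eq:gibbs} gives $J_{\max}=(1-q)/4$ and $\underline J=q/4$. In the local eigenbases, the state
\[
\sqrt q\,\ket{2,2}+\sqrt{(1-q)/2}\,\bigl(\ket{1,3}+\ket{3,1}\bigr)
\]
has entropy $s$ and energy $q/4$. So $J_{\min}=\underline J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plateau}]
Since $\cK_{\phi,b}=I/4$, we have $\mu=\nu=\widetilde\mu$. States of the form $\sum_j\sqrt{p_j}\ket{j,j}$ then attain both energy bounds, so both leakage bounds equal $\es$.

Each $\cK_{\phi,a}$ is a nonnegative combination of the $F_x$, so the privacy inequality need only be tested at $\phi_a=\ket x$. Let $\tau:=G((1,0,0,0),s)$. For $s\le\log2$, the four ratios $J_{\max}/J_{\min}$ are
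\[
1+9\tau,\qquad\frac{10}{10-9\tau},\qquad9,\qquad9 .
\]
The first is at least the second, because $(1+9\tau)(10-9\tau)=10+81\tau(1-\tau)$. Thus $\es(s)=\log\max\{1+9\tau,9\}$ on $[0,\log2]$. By Lemma~\ref{lem:gibbs}, $\tau$ decreases strictly from $1$ at $s=0$ and equals $8/9$ at $s_1$. This gives the stated values, and $s_0=0$ by Theorem~\ref{thm:formal}(i).
\end{proof}

\end{document}
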